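# Instance-Optimal Learning in Joint Markov Decision Processes: What Counterfactual Coupling Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator for a joint Markov decision process (JMDP) reports what every action would have produced under one draw of the environment's noise. Earlier work gave convergent control recursions for joint return laws and their moments when the model is known. This paper determines what the coupling is worth when the policy must be learned. Given $N$ outcome tables per state, the best achievable regret near any instance is characterized by the expected optimal value of an auxiliary MDP with Gaussian rewards. Their covariance is the cross-action covariance of the optimal Bellman backups. The upper and lower bounds match up to universal constant factors in $N$ and a remainder $\widetilde O((1-\gamma)^{-2}/N)$ that depends only logarithmically on the numbers of states and actions. No action gap or unique optimal policy is assumed, and the plug-in policy attains the upper bound. We deduce that the comonotone coupling is optimal, and that coupling can lower the sample complexity from order $(1-\gamma)^{-3}\varepsilon^{-2}$ to order $(1-\gamma)^{-2}\varepsilon^{-1}$.

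## 1 Introduction

An ordinary simulator of a Markov decision process (MDP) draws fresh noise for every action it is asked about. A coupled simulator draws the noise once and returns a table with the reward and successor state of each action. Choosing an action is a comparison, so noise shared by two actions may cancel. In a sequential problem, however, the two actions lead to states whose values must also be estimated, and those errors need not cancel.

Kaya et al. (2026a) introduced JMDPs to model such tables and developed fixed-policy evaluation of joint moments. Kaya et al. (2026b) treated control. They proved that mean-greedy iterates converge to the optimal joint return law when the optimal policy is unique, and that second moments converge under a weaker condition on ties. In their results the model is known, and the selected policy depends only on the marginal MDP. This leaves the learning problem open: how many coupled tables are needed to find a good policy, which features of the coupling matter, and can a learner gain by using more than the marginals of its data?

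We answer these questions for every finite JMDP. Keep the transitions of the marginal MDP, and replace its rewards by $t\Gamma-\Delta$. Here $\Delta$ is the action gap, and $\Gamma$ is Gaussian noise with the cross-action covariance of $R^a+\gamma V^*(S'^a)$. Let $\Psi(t)$ be the expected optimal value of this random MDP, and let $H=1/(1-\gamma)$. We prove that

$$
\tfrac16\Psi\Big(\frac1{2\sqrt N}\Big)-\widetilde O\Big(\frac{H^2}N\Big)\ \le\ \text{best achievable local regret}\ \le\ \Psi\Big(\frac4{\sqrt N}\Big)+\widetilde O\Big(\frac{H^2}N\Big).
$$

The worst-case regret has order $H\sqrt{H/N}$, so the remainder $H\cdot(H/N)$ is of second order.

**Contributions.**

- We characterize the regret of learning from outcome tables at every instance, including instances with ties and near-ties. The lower bound applies to learners that use the full tables, while the upper bound is attained using only empirical marginals (Theorem 2).
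- We obtain the same characterization for ordinary MDPs and for every model class closed under resampling (Corollary 2.1).
- We prove a Gaussian approximation for the expected optimal value of an empirical JMDP, with no polynomial dependence on the size of the model (Theorem 1).
- We identify the best coupling of a given MDP, and find the minimax rate in terms of the probability that counterfactual successors differ (Theorems 3 and 4).

## 2 Related work

**Joint return information.** The model and its moment recursions are due to Kaya et al. (2026a,b). Common random numbers are a classical tool for comparing systems (Glasserman and Yao, 1992) and policies (Ng and Jordan, 2000). Lorberbom et al. (2021) learn couplings that reduce the variance of counterfactual differences. Dann et al. (2020) bound online regret with side observations through a graph recording which outcomes are observed. We quantify the effect of the dependence among the observed outcomes.

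**Learning with a generative model.** The worst-case sample complexity of an ordinary MDP is $\widetilde\Theta(H^3/\varepsilon^2)$ per state–action pair, and plug-in methods attain it (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024; Zurek and Chen, 2024). Rowland et al. (2024) obtain this rate for marginal return distributions. Our linearization uses the total-variance argument of Sobel (1982) and Azar et al. (2013), and the absorbing-state device of Agarwal et al. (2020). We apply both to the estimation error, which yields the second-order remainder.

**Instance-dependent guarantees.** The closest results are the local minimax bounds of Khamaru et al. (2021a,b). They concern value estimation, and the matching bounds for optimal values need a gap or Lipschitz-type condition. Policy regret behaves differently, because errors common to competing policies are harmless. Bounds built from marginal variances and gaps (Zanette et al., 2019; Yin and Wang, 2021) cannot distinguish two couplings of one MDP. Al Marjani and Proutiere (2021) and Narang et al. (2024) study adaptive policy identification, the latter through differences between policies. Hirano and Porter (2009) give a local asymptotic theory for one-step treatment choice. We are not aware of an earlier finite-sample, constant-factor characterization of policy regret that allows arbitrary ties, even for ordinary MDPs.

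**Gaussian complexities and approximation.** The function $\Psi$ is an offset complexity in the spirit of Liang et al. (2015). It also measures the optimism of an empirical optimum, a familiar effect in stochastic programming (Mak et al., 1999). Our approximation follows the Lindeberg method (Chatterjee, 2006). Stability of derivatives under small shifts is used in that method by Chernozhukov et al. (2013). The additional step here is a smoothing under which the entire Hessian is stable in the positive-semidefinite order.

## 3 Preliminaries

### 3.1 JMDPs and regret

**Definition 1** (Kaya et al., 2026a)**.** A finite JMDP has finite sets $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$, and, for each state $s$, a law $J_s$ of outcome tables

$$
O=((R^a,S'^a))_{a\in\mathcal A}\in([0,1]\times\mathcal S)^{\mathcal A}.
$$

Its coordinate marginals form an ordinary MDP.

We identify a JMDP with $J$ and put $m=|\mathcal S||\mathcal A|$. The marginal MDP has transition kernel $P$, mean reward $r$, optimal values $V^*$ and $Q^*$, and gaps $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Policies are deterministic and stationary, and $\pi^*$ is any optimal policy.

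For an initial law $\nu$, the occupancy measure

$$
d^\pi_\nu(s,a)=\sum_{t\ge0}\gamma^t\Pr(S_t=s,A_t=a)
$$

has total mass $H$. In pairings $\langle d^\pi_\nu,\cdot\rangle$, a function of the state is treated as constant in the action. We fix an arbitrary initial law $\mu$ and write

$$
d^\pi=d^\pi_\mu,\qquad v(J)=\mu V^*,\qquad \operatorname{Reg}_J(\pi)=\mu(V^*-V^\pi)=\langle d^\pi,\Delta\rangle .
$$

### 3.2 Learning from outcome tables

**Definition 2.** The *resample* $J^{[n]}$ is the random JMDP whose law at each state $s$ is the empirical law of $n$ independent tables from $J_s$. A *learner with budget $N$* draws at most $N$ independent tables at each state and outputs a policy. It may be adaptive and randomized. The *plug-in learner* draws $N$ tables per state and outputs any optimal policy $\hat\pi$ of the empirical JMDP.

The plug-in policy depends only on the empirical marginals. An ordinary generative model corresponds to the product coupling, in which the coordinates of a table are independent.

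The letters $c,C$ denote positive universal constants that may change between occurrences. We use two standard inequalities.

- *Bernstein's inequality.* A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $V$, has absolute value at most $\sqrt{2Vu}+2bu/3$ with probability at least $1-2e^{-u}$.
- *The Sudakov–Fernique inequality* (see Chatterjee, 2005). If Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

## 4 Joint second moments and the Gaussian control value

For a table drawn at $s$, define the optimal backups and their covariance by

$$
G^a=R^a+\gamma V^*(S'^a)\in[0,H],\qquad \Sigma_s(a,b)=\operatorname{Cov}(G^a,G^b).
$$

This matrix drives the second-moment recursion of Kaya et al. (2026b). Subtracting products of means in that recursion shows that the return covariances under $\pi^*$ satisfy

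$$
\operatorname{Cov}^{\pi^*}(s,a,s,b)=\Sigma_s(a,b)+\gamma^2\,\mathbb E\operatorname{Cov}^{\pi^*}\big(S'^a,\pi^*(S'^a),S'^b,\pi^*(S'^b)\big).
$$

Unlike the return covariances, $\Sigma_s$ never depends on how ties are resolved.

**Definition 3.** Let $\Gamma(s,\cdot)\sim\mathcal N(0,\Sigma_s)$ independently across states. For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ and $t\ge0$, set

$$
F_J(\theta)=\max_\pi\langle d^\pi,\theta-\Delta\rangle,\qquad \Psi_J(t)=\mathbb E F_J(t\Gamma).
$$

We call $\Psi_J$ the *Gaussian control value*.

Evaluating $F_J$ amounts to solving one ordinary MDP. The function $F_J$ is convex and $H$-Lipschitz in the sup norm. It satisfies $F_J(0)=0$ and $F_J(\theta)\ge\langle d^{\pi^*},\theta\rangle$. Hence $\Psi_J$ is nonnegative, convex and nondecreasing, with $\Psi_J(0)=0$. In particular, $\Psi_J(t)/t$ is nondecreasing.

Write $(\operatorname{Var}_Pf)(s,a)$ for the variance of $f(S'^a)$ at $s$, and put $\sigma(s,a)=\Sigma_s(a,a)^{1/2}$.

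**Proposition 1.** *Let $d=d^\pi_\nu$ for any policy and initial law. If $\|f\|_\infty\le B$ and $e=f-\gamma P^\pi f$ has negative part $e_-$, then*

$$
\gamma^2\langle d,\operatorname{Var}_Pf\rangle\le 2B^2+4B\langle d,e_-\rangle. \tag{1}
$$

*Moreover,*

$$
\langle d,\sigma\rangle\le\sqrt{5H^3},\qquad \mathbb E\max_{\pi,\nu}\langle d^\pi_\nu,|\Gamma|\rangle\le\sqrt{10H^3\log(2m)}. \tag{2}
$$

*Proof.* Along $\pi$,

$$
\gamma^2\operatorname{Var}_Pf=\gamma^2P^\pi f^2-(f-e)^2\le\gamma P^\pi f^2-f^2+2fe.
$$

Every function $h$ satisfies $\langle d,h-\gamma P^\pi h\rangle=\nu h$. Taking $h=f^2$ bounds the left side of (1) by $2B\langle d,|e|\rangle$. Taking $h=f$ gives $\langle d,|e|\rangle=\nu f+2\langle d,e_-\rangle$. This proves (1).

For $f=V^*$, we have $e=r^\pi+\Delta^\pi\ge0$. Since $\sigma^2\le\frac12+2\gamma^2\operatorname{Var}_PV^*$, it follows that $\langle d,\sigma^2\rangle\le5H^2$. Cauchy–Schwarz gives the first bound in (2). The second follows because the largest absolute value of $m$ standard Gaussians has expectation at most $\sqrt{2\log(2m)}$. ∎

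## 5 Optimal values of perturbed JMDPs

### 5.1 Linearization without an action gap

We first show that sampling error in the tables acts, up to a second-order term, as an error in the rewards alone. For a law $K_s$ and a function $f$ of the table, $K_sf$ denotes the expectation of $f$.

**Condition 1** (Accuracy $\lambda$)**.** The JMDP $K$ is fixed. The random JMDP $\hat K$ has laws $\hat K_s$ that are independent across states. For every $s$ and every bounded measurable $f$, we have $\mathbb E\hat K_sf=K_sf$ and

$$
|(\hat K_s-K_s)f|\le\sqrt{\lambda\operatorname{Var}_{K_s}f}+\lambda\|f\|_\infty \tag{3}
$$

with probability at least $1-\lambda^2/m$.

**Proposition 2.** *Assume Condition 1. Let $\xi(s,a)=(\hat K_s-K_s)G^a$, where $G^a$ is the optimal backup of $K$, and let $\hat\pi$ be any optimal policy of $\hat K$. Then*

$$
|\mathbb Ev(\hat K)-v(K)-\mathbb EF_K(\xi)|\le CH^2\lambda, \tag{4}
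$$

$$
\mathbb E\operatorname{Reg}_K(\hat\pi)\le\mathbb EF_K(2\xi)+CH^2\lambda. \tag{5}
$$

*Proof.* All quantities without hats refer to $K$. Put $\eta=\sqrt{H\lambda}$. We always have $\|\xi\|_\infty\le H$, and hence $|F_K(\xi)|\le H^2$.

Except with probability $\min(1,\lambda^2)\le\lambda$, inequality (3) holds for all $m$ backups. By (2), we then have

$$
\langle d^\pi_\nu,|\xi|\rangle\le\sqrt5H\eta+H\eta^2\qquad\text{for all }\pi,\nu. \tag{6}
$$

If $\eta>1/12$, this gives $0\le\mathbb EF_K(\xi)\le CH^2\lambda$. Values and regrets are at most $H\le144H^2\lambda$, so both claims follow. Assume from now on that $\eta\le1/12$. The right side of (6) is then at most $3H\eta$.

*An exact equation.* Let $\hat V$ be the optimal value function of $\hat K$, and set

$$
U=\hat V-V^*,\qquad B=\|U\|_\infty,\qquad \zeta(s,a)=\gamma(\hat K_s-K_s)U(S'^a).
$$

Subtracting $V^*(s)$ from the Bellman equation of $\hat K$ gives

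$$
U(s)=\max_a\,(\xi+\zeta-\Delta+\gamma PU)(s,a), \tag{7}
$$

and $\hat\pi(s)$ attains the maximum. Thus, in the MDP with kernel $P$ and rewards $\xi+\zeta-\Delta$, the optimal value function is $U$ and $\hat\pi$ is optimal.

*A pointwise bound on $\zeta$.* For a state $s$ and a number $u$, let $V^{s,u}$ equal $u$ at $s$ and solve the Bellman optimality equation of $\hat K$ at every other state. By contraction, this function exists, is unique, and is $1$-Lipschitz in $u$ in the sup norm. It is independent of $\hat K_s$, and $V^{s,\hat V(s)}=\hat V$.

Cover $[0,H]$ to accuracy $h=H\lambda/4$ with at most $2/\lambda+1$ points. For each $(s,a)$ and each such point $u$, apply (3) to $\gamma(V^{s,u}-V^*)(S'^a)$, conditionally on the other states. These inequalities and (6) hold together on an event $\mathcal E$ of probability at least $1-4\lambda$. On $\mathcal E$, using the point nearest to $\hat V(s)$ gives

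$$
|\zeta|\le\sqrt{\lambda\gamma^2\operatorname{Var}_PU}+\lambda B+4h. \tag{8}
$$

*Accumulating the bound.* Work on $\mathcal E$. For any $d=d^\pi_\nu$, put $z=\langle d,|\zeta|\rangle$ and $g=\langle d,\Delta\rangle$. By (7), the negative part of $U-\gamma P^\pi U$ is at most $|\xi|+|\zeta|+\Delta$ along $\pi$. Hence (1) gives

$$
\gamma^2\langle d,\operatorname{Var}_PU\rangle\le2B^2+4B(3H\eta+z+g)\le(2B+3H\eta+z+g)^2.
$$

Pairing (8) with $d$ and applying Cauchy–Schwarz yields $z\le\eta(3B+z+g)+4H\eta^2$. Therefore

$$
z\le6\eta B+2\eta g+8H\eta^2. \tag{9}
$$

Take $\nu=\delta_s$. With $\pi=\hat\pi$, we have $U(s)\le3H\eta+z-g$. With $\pi=\pi^*$, we have $g=0$ and $U(s)\ge-3H\eta-z$. By (9),

$$
B\le3H\eta+6\eta B+8H\eta^2.
$$

So $B\le8H\eta$, and (9) becomes $z\le56H\eta^2+2\eta g$.

Now take $\nu=\mu$, and let $\pi_\xi$ attain $F_K(\xi)$. For $\hat\pi$, the inequality $g\le B+3H\eta+z$ implies $g\le19H\eta$. For $\pi_\xi$, comparison with $\pi^*$ gives $g\le6H\eta$. Consequently,

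$$
\langle d^\pi,|\zeta|\rangle\le100H^2\lambda\qquad\text{for }\pi\in\{\hat\pi,\pi_\xi,\pi^*\}. \tag{10}
$$

*Conclusion.* By (7), $v(\hat K)-v(K)=F_K(\xi+\zeta)$. By (10), this differs from $F_K(\xi)$ by at most $100H^2\lambda$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $CH^2\lambda$ in expectation. This proves (4).

Optimality of $\hat\pi$ in (7) also gives, on $\mathcal E$,

$$
\operatorname{Reg}_K(\hat\pi)\le\langle d^{\hat\pi}-d^{\pi^*},\xi\rangle+200H^2\lambda.
$$

Double this inequality and subtract $\operatorname{Reg}_K(\hat\pi)=\langle d^{\hat\pi},\Delta\rangle$ to obtain

$$
\operatorname{Reg}_K(\hat\pi)\le\big[F_K(2\xi)-2\langle d^{\pi^*},\xi\rangle\big]+400H^2\lambda.
$$

The bracket is always nonnegative and has expectation $\mathbb EF_K(2\xi)$. Off $\mathcal E$, the regret is at most $H$. This proves (5). ∎

### 5.2 Replacing sampling noise by Gaussian noise

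The function $F_J$ is a maximum over $|\mathcal A|^{|\mathcal S|}$ policies, so a soft maximum over policies would introduce a factor $|\mathcal S|$. We instead add logistic noise to the rewards.

Let $E$ and $(E_a)_{a\in\mathcal A}$ be independent standard exponential variables, and put $\Lambda_a=\log(E/E_a)$. Conditioning on $E$ shows that $\Lambda$ has the multivariate logistic law of Malik and Abraham (1973):

$$
\Pr(\Lambda\le y)=\Big(1+\sum_ae^{-y_a}\Big)^{-1}.
$$

**Proposition 3.** *Let $f(x)=\max_a\varphi_a(x_a)$, where each $\varphi_a$ is convex, nondecreasing and piecewise linear with finitely many pieces. Let $Y$ be centered with $\|Y\|_\infty\le\beta$, and let $Z$ be centered Gaussian with the same covariance. For $\kappa\in(0,1)$ and a sufficiently large universal $C_0$, put*

$$
\tau=C_0\beta\kappa^{-1}\sqrt{\log(2|\mathcal A|)},\qquad f_\tau(x)=\mathbb Ef(x+\tau\Lambda).
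$$

*Then, for every $x$,*

$$
\mathbb Ef_\tau(x+(1-\kappa)Z)\le\mathbb Ef_\tau(x+Y)\le\mathbb Ef_\tau(x+(1+\kappa)Z).
$$

*Proof.* We may assume all slopes are positive, by adding $\epsilon x_a$ to $\varphi_a$ and letting $\epsilon\downarrow0$ in the conclusion. Define $y_a=\varphi_a^{-1}$ and $k_a=1/y_a'$. By convexity, $k_a$ is a positive nondecreasing step function.

Let $\Phi$ be the distribution function of $\tau\Lambda$. Since $\Pr(f(x+\tau\Lambda)\le u)=\Phi(y(u)-x)$,

$$
f_\tau(x)=\int_{\mathbb R}\big(\mathbf 1\{u\ge0\}-\Phi(y(u)-x)\big)\,du.
$$

Subscripts on $\Phi$ denote partial derivatives, evaluated at $y(u)-x$. They decay exponentially as $|u|\to\infty$, locally uniformly in $x$. Hence $\partial_a\partial_bf_\tau=-\int\Phi_{ab}\,du$.

We have $\frac{d}{du}\Phi_a=\sum_b\Phi_{ab}/k_b$ almost everywhere. Multiplying by $k_a$ and integrating by parts gives

$$
-\int\Phi_{aa}\,du=\int\Phi_a\,dk_a+\sum_{b\ne a}\int\Phi_{ab}\frac{k_a}{k_b}\,du.
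$$

Thus, for every vector $w$,

$$
w^\top\nabla^2f_\tau(x)w=\sum_aw_a^2\int\Phi_a\,dk_a+\sum_{a<b}\int\Phi_{ab}\frac{(k_aw_a-k_bw_b)^2}{k_ak_b}\,du. \tag{11}
$$

With $e_a=\exp((x_a-y_a(u))/\tau)$, the derivatives appearing here are

$$
\Phi_a=e_a\Phi^2/\tau,\qquad \Phi_{ab}=2e_ae_b\Phi^3/\tau^2\quad(a\ne b).
$$

Every term in (11) is therefore nonnegative. Replacing $x$ by $x+h$ multiplies $\Phi$ and each $e_a$ by factors between $e^{-\|h\|_\infty/\tau}$ and $e^{\|h\|_\infty/\tau}$. Writing $M=\nabla^2f_\tau(x)\succeq0$, we obtain

$$
e^{-5\|h\|_\infty/\tau}M\preceq\nabla^2f_\tau(x+h)\preceq e^{5\|h\|_\infty/\tau}M.
$$

For $X\in\{Y,(1-\kappa)Z,(1+\kappa)Z\}$, Taylor's formula now gives

$$
\Big|\mathbb Ef_\tau(x+X)-f_\tau(x)-\tfrac12\mathbb EX^\top MX\Big|\le\tfrac12\mathbb E\big[(e^{5\|X\|_\infty/\tau}-1)X^\top MX\big]. \tag{12}
$$

For large $C_0$, the right side is at most $\frac\kappa4\cdot\frac12\mathbb EX^\top MX$. For $X=Y$, this follows from boundedness. For Gaussian $X$, each coordinate has standard deviation at most $2\beta$, so the Gaussian tail bound for $\|X\|_\infty$ gives

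$$
\big\|e^{5\|X\|_\infty/\tau}-1\big\|_{L^2}\le C\kappa/C_0.
$$

Cauchy–Schwarz and $\mathbb E(X^\top MX)^2\le3(\mathbb EX^\top MX)^2$ then give the claimed bound.

The three quadratic terms in (12) are in the ratio $1:(1-\kappa)^2:(1+\kappa)^2$. The result follows from

$$
(1-\kappa)^2(1+\kappa/4)\le1-\kappa/4,\qquad 1+\kappa/4\le(1+\kappa)^2(1-\kappa/4).\qquad∎
$$

For the next two statements, take finitely many independent tables $O_{s,i}\sim J_s$ and deterministic weights satisfying

$$
0\le w_{s,i}\le\omega,\qquad t_-^2\le\sum_iw_{s,i}^2\le t_+^2\quad\text{for every }s. \tag{13}
$$

**Proposition 4.** *Let $\xi(s,a)=\sum_iw_{s,i}(G^a(O_{s,i})-Q^*(s,a))$. For $\kappa\in(0,1)$ and $\epsilon_0=C\kappa^{-1}H^2\omega\log^{3/2}(2m)$,*

$$
\Psi_J((1-\kappa)t_-)-\epsilon_0\le\mathbb EF_J(\xi)\le\Psi_J((1+\kappa)t_+)+\epsilon_0.
$$

*Proof.* Fix all rows of $\theta$ except row $s$, and group policies by their action at $s$. Since occupancies are nonnegative, this writes $F_J(\theta)$ as $\max_a\varphi_a(\theta(s,a))$, with $\varphi_a$ as in Proposition 3.

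Choose $\tau$ as in that proposition with $\beta=\omega H$, and add an independent copy of $\tau\Lambda$ to each row. Every coordinate of $\Lambda$ has exponential tails, so this changes the expectation of $F_J$ by at most $CH\tau\log(2m)$.

Replace the summands of $\xi$ one at a time by $1+\kappa$ times independent Gaussian vectors with the same covariances. At each step, condition on the other summands and on the logistic noise in the other rows. Proposition 3 shows that the expectation does not decrease. With $1-\kappa$ in place of $1+\kappa$, it does not increase. Removing the logistic noise costs another $CH\tau\log(2m)$.

Row $s$ now has the law of $(1\pm\kappa)t_s\Gamma(s,\cdot)$, where $t_s^2=\sum_iw_{s,i}^2$. By Jensen's inequality, the expectation of $F_J$ is nondecreasing in each $t_s$. ∎

**Theorem 1.** *Assume (13), $\omega\le1$, and $\sum_iw_{s,i}\le1$ for every $s$. Define the random JMDP*

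$$
J^w_s=J_s+\sum_iw_{s,i}(\delta_{O_{s,i}}-J_s).
$$

*For $\kappa\in(0,1)$ and $\epsilon_1=C\kappa^{-1}H^2\omega\log^{3/2}(2m/\omega)$,*

$$
\Psi_J((1-\kappa)t_-)-\epsilon_1\le\mathbb Ev(J^w)-v(J)\le\Psi_J((1+\kappa)t_+)+\epsilon_1.
$$

*Proof.* The variable $(J^w_s-J_s)f$ has variance at most $\omega\operatorname{Var}_{J_s}f$, and its summands are bounded by $2\omega\|f\|_\infty$. Bernstein's inequality with $u=2\log(2m/\omega)$ verifies Condition 1 with

$$
\lambda=4\omega\log(2m/\omega). \tag{14}
$$

Combine (4) with Proposition 4. ∎

With equal weights $1/n$, Theorem 1 identifies $\Psi_J(n^{-1/2})$ as the approximate amount by which an empirical model overestimates the optimal value.

## 6 Instance-optimal JMDP control

A lower bound at a single known instance is impossible, since a learner could output its optimal policy without sampling. A local bound must therefore consider nearby instances. We let the learner know $J$ and $\mu$, and ask it to control the unknown resample $J'=J^{[2N]}$. The expectation of any fixed bounded function of the table differs between $J$ and $J'$ by order $N^{-1/2}$, the usual scale of local minimax analysis. Set

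$$
\rho_N=\frac{H^2\log^3(2mN)}N.
$$

**Theorem 2.** *The following hold for every finite JMDP $J$, every initial law $\mu$, and every $N\ge1$.*

*(a) The plug-in learner with budget $N$, run on $J$, satisfies*

$$
\mathbb E\operatorname{Reg}_J(\hat\pi)\le\Psi_J(4/\sqrt N)+C\rho_N.
$$

*(b) Every learner with budget $N$, run on $J'=J^{[2N]}$, outputs a policy $\tilde\pi$ with*

$$
\mathbb E\operatorname{Reg}_{J'}(\tilde\pi)\ge\tfrac16\Psi_J\big(1/(2\sqrt N)\big)-C\rho_N.
$$

*(c) The plug-in learner with budget $N$, run on $J'$, satisfies*

$$
\mathbb E\operatorname{Reg}_{J'}(\hat\pi)\le\Psi_J(4/\sqrt N)+C\rho_N.
$$

*The expectations in (b) and (c) include the draw of $J'$.*

*Proof.* We use $\kappa=1/10$ throughout.

(a) Apply (5) and (14) with weights $1/N$. Then apply Proposition 4 with weights $2/N$. This gives the stronger bound

$$
\mathbb E\operatorname{Reg}_J(\hat\pi)\le\Psi_J(2.2/\sqrt N)+C\rho_N. \tag{15}
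$$

(b) Let $O_{s,1},\ldots,O_{s,2N}$ be the tables defining $J'_s$. A query at $s$ returns one of them at a uniformly random index. Draw $N$ indices per state in advance, and relabel the tables so that the selected ones come first. The indices are independent of the tables. Hence the relabeled tables are still independent draws from $J_s$, independent of the indices, and $J'$ is unchanged.

We may therefore assume that $\tilde\pi$ is a function of $\mathcal D=(O_{s,i})_{s,\,i\le N}$ and independent randomness. Define

$$
\bar J_s=\mathbb E[J'_s\mid\mathcal D]=\frac12J_s+\frac1{2N}\sum_{i\le N}\delta_{O_{s,i}}.
$$

Then

$$
J'_s-\bar J_s=\frac1{2N}\sum_{i>N}(\delta_{O_{s,i}}-J_s).
$$

Since $J_s\le2\bar J_s$, we have $\operatorname{Var}_{J_s}f\le2\operatorname{Var}_{\bar J_s}f$. Conditionally on $\mathcal D$, Bernstein's inequality thus verifies Condition 1 for $(K,\hat K)=(\bar J,J')$, with $\lambda$ given by (14) at $\omega=1/(2N)$.

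For a fixed policy $\pi$, keep only coordinate $\pi(s)$ of each table. The resulting one-action models also satisfy Condition 1. Their function $F_K$ is linear, so $\mathbb EF_K(\xi)=0$. By (4),

$$
\mathbb E[\mu V^\pi_{J'}\mid\mathcal D]\le\mu V^\pi_{\bar J}+C\rho_N\le v(\bar J)+C\rho_N.
$$

Given $\mathcal D$, the output $\tilde\pi$ is independent of $J'$. Therefore

$$
\mathbb E\operatorname{Reg}_{J'}(\tilde\pi)\ge\mathbb Ev(J')-\mathbb Ev(\bar J)-C\rho_N.
$$

Both $J'$ and $\bar J$ have the form $J^w$, with sums of squared weights $1/(2N)$ and $1/(4N)$, respectively. Put $t=N^{-1/2}$. Theorem 1 gives

$$
\mathbb E\operatorname{Reg}_{J'}(\tilde\pi)\ge\Psi_J(0.636\,t)-\Psi_J(0.55\,t)-C\rho_N.
$$

By convexity and $\Psi_J(0)=0$, the difference is at least $(0.086/0.5)\Psi_J(t/2)\ge\Psi_J(t/2)/6$.

(c) Put $L=\log(2mN)$. We may assume $N\ge C_1L^3$ for a large universal $C_1$, since otherwise $H\le C\rho_N$. Let $n=\lfloor N/6\rfloor\ge N/7$ and $J''=(J')^{[n]}$. Note that $0.9/\sqrt n\ge2.2/\sqrt N$.

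Apply (15) and the lower bound of Theorem 1 with base model $J'$, and then average over $J'$. This gives

$$
\mathbb E\operatorname{Reg}_{J'}(\hat\pi)\le\mathbb Ev(J'')-\mathbb Ev(J')+C\rho_N\le\mathbb Ev(J'')-v(J)+C\rho_N. \tag{16}
$$

The last step uses Theorem 1 with base model $J$ and $\Psi_J\ge0$.

Let $c_{s,i}$ count the selections of $O_{s,i}$ in forming $J''$. Given these counts, $J''$ has the form $J^w$ with $w_{s,i}=c_{s,i}/n$. Put $k=\lceil L\rceil$ and fix $s$. The probability that some count reaches $k$ is at most $2N\cdot12^{-k}\le1/(mN)$.

Let $I_j$ be the number of earlier selections that share the index of selection $j$. Then $\sum_ic_{s,i}^2=n+2\sum_jI_j$, and the mean of $I_j$ given the past is at most $1/12$. Since $e^y\le1+2y$ on $[0,1]$,

$$
\mathbb E\exp\Big(\frac1k\sum_j\min(I_j,k)\Big)\le e^{n/(6k)}.
$$

Hence $\sum_j\min(I_j,k)>n/4$ has probability at most $e^{-n/(12k)}\le1/(mN)$.

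Except with probability $2/N$, all states therefore satisfy

$$
\max_iw_{s,i}\le k/n,\qquad \sum_iw_{s,i}^2\le1.5/n\le10.5/N.
$$

Apply Theorem 1 conditionally on such counts, and use $v\le H$ otherwise. Since $1.1\sqrt{10.5}<4$, we obtain $\mathbb Ev(J'')-v(J)\le\Psi_J(4/\sqrt N)+C\rho_N$. Substituting in (16) completes the proof. ∎

To express this as a sample complexity, define

$$
N_J(\varepsilon)=\inf\{n>0:\Psi_J(n^{-1/2})\le\varepsilon\}.
$$

Suppose $C\rho_N\le\varepsilon/2$, which needs only $\widetilde O(H^2/\varepsilon)$ tables per state. Because $\Psi_J(t)/t$ is nondecreasing, the plug-in learner has expected regret at most $\varepsilon$ on both $J$ and $J'$ when $N\ge64N_J(\varepsilon)$. No learner achieves this on $J'$ when $N<N_J(\varepsilon)/576$.

Call a class of JMDPs *closed under resampling* if it almost surely contains the resamples of each of its members. An example is any class that fixes the mechanism mapping noise to outcomes and leaves the noise law at each state unrestricted.

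**Corollary 2.1.** *If $\mathcal C$ is closed under resampling, then*

$$
\tfrac16\sup_{J\in\mathcal C}\Psi_J\Big(\frac1{2\sqrt N}\Big)-C\rho_N\le\inf_{\tilde\pi}\sup_{J\in\mathcal C}\mathbb E\operatorname{Reg}_J(\tilde\pi)\le\sup_{J\in\mathcal C}\Psi_J\Big(\frac4{\sqrt N}\Big)+C\rho_N,
$$

*where the infimum is over learners with budget $N$. The plug-in learner attains the upper bound without knowing $\mathcal C$.*

*This statement and Theorem 2(a,b) also hold for ordinary MDPs. There, sampling and resampling are done independently at each state–action pair, and $\Psi$ is computed from the product coupling.*

*Proof.* The upper bound is Theorem 2(a). The lower bound follows from Theorem 2(b), since a supremum over $\mathcal C$ is at least an average over resamples.

For ordinary MDPs, take $J$ to be the product coupling. The marginal MDP of $J^{[2N]}$ is then the required resample. In the proof of (b), the coordinates of the tables $O_{s,i}$ are independent, so the relabeling can be done separately at each state–action pair. The rest of the proof is unchanged. ∎

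## 7 The value of coupling

### 7.1 Comparing couplings of one MDP

Couplings of the same MDP share their occupancies, gaps and marginal variances. Only the off-diagonal entries of $\Sigma_s$ can change $\Psi$.

**Theorem 3.** *Let $J$ and $\tilde J$ have the same marginal MDP.*

*(a) If $\Sigma_s(a,b)\ge\tilde\Sigma_s(a,b)$ for all $s,a,b$, then $\Psi_J\le\Psi_{\tilde J}$.*

*(b) There is a coupling under which $(G^a)_{a\in\mathcal A}$ is comonotone at each state. It minimizes $\Psi(t)$ for all $t$ and all initial laws simultaneously.*

*(c) If $\tilde J$ is the product coupling, then $\Psi_J(t)\le\Psi_{\tilde J}(\sqrt2\,t)$.*

*Proof.* For two policies, $\operatorname{Var}\langle d^\pi-d^{\pi'},\Gamma\rangle$ is a sum over states of terms

$$
x^2\Sigma_s(a,a)+y^2\Sigma_s(b,b)-2xy\Sigma_s(a,b),\qquad x,y\ge0.
$$

When $a=b$, the term does not depend on the coupling. When $a\ne b$, it is nonincreasing in $\Sigma_s(a,b)$ and is at most twice its value under independence. The Sudakov–Fernique inequality gives (a) and (c).

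For (b), evaluate the quantile functions of all $G^a$ at one uniform variable. Then draw each $(R^a,S'^a)$ from its conditional law given $G^a$. This preserves the marginals. By the Hoeffding–Fréchet bound, it maximizes every pairwise covariance, so (a) applies. ∎

Together with Theorem 2, part (c) shows that even an unfavorable coupling costs only a constant factor in sample size, apart from the remainder. The gain from a favorable coupling can be much larger.

### 7.2 A survival problem with nested failures

Let $\gamma\ge1/2$. The process starts in a state that pays $1$ per step. Under action $a\in\{0,1\}$, it exits with probability $q_a$ to an absorbing state with reward $0$. This is the basic component of the lower bound of Azar et al. (2013).

Label the actions so that $q_0\le q_1$. Their values are $h_a=1/(1-\gamma+\gamma q_a)$, and the regret of action $1$ is

$$
g=h_0-h_1=\gamma(q_1-q_0)h_0h_1. \tag{17}
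$$

In particular, $g\ge(q_1-q_0)H^2/8$ when $q_1\le1/H$. Let $B_a$ indicate survival under action $a$, and let $Z$ be standard normal. Then

$$
\Psi_J(t)=\mathbb E(t\sqrt V Z-g)_+,\qquad V=\gamma^2h_0^2\operatorname{Var}(h_1B_1-h_0B_0).
$$

With independent exits and $q_0=q_1=1/H$, we have $g=0$ and $V\ge cH^3$. Corollary 2.1 gives minimax regret at least $c\sqrt{H^3/N}-C\rho_N$.

Now let one uniform variable drive both exits, so that $B_1\le B_0$. Since $h_1B_1-h_0B_0=-h_1(B_0-B_1)-gB_0$ and $\gamma q_0h_0\le1$,

$$
V\le2\gamma^2h_0^2\big(h_1^2(q_1-q_0)+g^2q_0\big)\le4H^2g.
$$

If $g=0$, then $\Psi_J=0$. Otherwise $(x-g)_+\le x^2/(4g)$ gives $\Psi_J(t)\le H^2t^2$. The plug-in regret is therefore at most $C\rho_N$, uniformly in $q_0,q_1$. For this family, coupling lowers the sample complexity from $\widetilde\Theta(H^3/\varepsilon^2)$ to $\widetilde O(H^2/\varepsilon)$.

The family also shows that Theorem 2(b) needs a remainder of order $H^2/N$. Take $N\ge H$, $q_0=0$ and $q_1=1/N$. Action $0$ is optimal in every resample, so zero regret is achievable. Yet $g\le H^2/N$ and $V\ge cH^4/N$, which gives $\Psi_J(1/(2\sqrt N))\ge cH^2/N$.

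### 7.3 Couplings whose branches rarely separate

Let $\mathcal C_p$ consist of all JMDPs with $\Pr(S'^a\ne S'^b)\le p$ at every state and for every pair of actions. Rewards are unrestricted.

**Theorem 4.** *Let $|\mathcal S|,|\mathcal A|\ge2$ and $\gamma\ge1/2$, and fix an initial state. For $p\in(0,1]$, put $\bar p=\min(p,1/H)$. If $N\ge1/\bar p$, then*

$$
c\,\frac{H+H^2\sqrt{\bar p}}{\sqrt N}\le\inf_{\tilde\pi}\sup_{J\in\mathcal C_p}\mathbb E\operatorname{Reg}_J(\tilde\pi)\le C\,\frac{H+H^2\sqrt{\bar p}}{\sqrt N}\log^3(2mN).
$$

*Proof.* Since $H^2/N\le H^2\sqrt{\bar p/N}$, the upper bound follows from Theorem 2(a) once we show

$$
\Psi_J(t)\le Ct(H+H^2\sqrt{\bar p})\sqrt{\log(2m)}.
$$

For $p\ge1/H$, this follows from (2). For $p<1/H$, define

$$
U(s)=\langle d^{\pi^*}_{\delta_s},\Gamma\rangle,\qquad D(s,a)=\Gamma(s,a)-\Gamma(s,\pi^*(s)).
$$

The Bellman equation for $U$ gives

$$
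\langle d^\pi-d^{\pi^*},\Gamma\rangle=\langle d^\pi,D+\gamma(P-P^{\pi^*})U\rangle\le H\big(\|D\|_\infty+2p\|U\|_\infty\big).
$$

Each $D(s,a)$ is centered Gaussian with variance at most $2+2pH^2$. Also, $\mathbb E\|U\|_\infty\le\sqrt{10H^3\log(2m)}$ by (2). The bound on $\Psi_J$ follows because $\Delta\ge0$, $\mathbb E\langle d^{\pi^*},\Gamma\rangle=0$ and $pH^{3/2}\le H\sqrt p$.

For the lower bound, use the survival problem with disjoint exit events. Additional actions duplicate action $0$, and additional states are unreachable. Put $q=\bar p/4$ and $\delta=\frac14\sqrt{q/N}\le q$. Consider exit probabilities $(q,q+\delta)$ and $(q+\delta,q)$. Both instances lie in $\mathcal C_p$.

The Kullback–Leibler divergence between their $N$-table samples is at most $2N\delta^2/q=1/8$. By Pinsker's inequality, every learner chooses a suboptimal action with probability at least $3/8$ in one of them. By (17), its expected regret there is at least $cH^2\sqrt{\bar p/N}$.

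Next, remove exits and give the two actions independent Bernoulli rewards with means $1/2$ and $1/2+1/(8\sqrt N)$, in either order. The same argument gives regret at least $cH/\sqrt N$. The larger of the two bounds is at least half their sum. ∎

Up to logarithms, the leading sample complexity is thus $(H^2+H^4\bar p)/\varepsilon^2$. Agreement of successors improves the worst-case rate exactly when branches separate less than once per effective horizon.

## 8 Conclusion

Up to a second-order remainder, the joint law of counterfactual outcomes affects the cost of learning only through the covariance of the optimal backups. The Gaussian control value turns that covariance into matching upper and lower bounds at every instance, and the plug-in policy attains them without estimating the coupling. The results concern expected regret under a common sampling budget per state. Characterizing a total budget that is allocated adaptively across states remains open.
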